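# Competition for a place in the search order and the limits of search deterrence

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sellers commit to observable prices for a first visit and for a return, and a buyer chooses the order of her visits, which are free. Olszewski and Zhang (2025) show that, with two sellers and uniformly distributed valuations, no symmetric pure-strategy equilibrium has a buy-now discount. We show that with four or more sellers this holds for every distribution of i.i.d. valuations on $[0,1]$ whose density is continuous and positive in the interior. With three sellers it holds for every such density that is analytic. With two or three sellers it holds for every such density that is nondecreasing, and for a generic density. Some restriction is necessary in a duopoly: we construct an analytic, log-concave density under which both sellers offer a discount in a symmetric equilibrium.

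## 1 Introduction

A seller who recognizes returning customers can make comparison shopping expensive by quoting a price that is good only until the customer walks out. Armstrong and Zhou (2016) show that such buy-now discounts arise when a buyer learns a seller's policy only on arrival. Olszewski and Zhang (2025), henceforth OZ, let two sellers commit to observable policies before the buyer decides where to go. When visits are free, they show that uniform pricing, meaning the same price on both occasions, is an equilibrium whenever the single-price game has a symmetric equilibrium. They exclude symmetric equilibria with discounts when valuations are uniformly distributed. For other distributions they obtain only a sufficient inequality for one deviation to be profitable, and they leave the general question open.

We study this question with any number $n$ of sellers. We keep free visits and the focus on symmetric equilibria in pure strategies, and we assume a density that is continuous and positive on $(0,1)$. The answer depends on $n$.

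- With $n\ge4$, there is no symmetric equilibrium with a discount, whatever the density.
- With $n=3$, there is none if the density is analytic on $(0,1)$. This includes the beta, truncated normal and truncated exponential families and their finite mixtures.
- With $n=2$ or $n=3$, there is none if the density is nondecreasing, and none for a generic density.
- With $n=2$, such an equilibrium does exist for some analytic, log-concave density.

Thus, among analytic densities, commitment always eliminates discounts from symmetric equilibria if and only if there are at least three sellers.

The reason for the difference is the following. A seller who cuts both prices by a tiny common percentage makes the buyer break all ties in the way that is best for that seller. In a duopoly, this requires the two places in the search order to be equally profitable, which is one equation. With more sellers, the buyer can choose her second stop after seeing the first product. The remaining places must then be equally profitable after a continuum of histories, which is a functional equation for the distribution. No analytic distribution on $[0,1]$ satisfies it. With four sellers, the equations for different places either contradict each other or make it profitable to drop the discount.

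Section 2 describes the model and Section 3 gives an example. Section 4 contains the main result, and Section 5 treats the duopoly. Section 6 concludes. The longer computations are in the appendix.

### 1.1 Literature review

The closest work is OZ, whose Proposition 4 is the case of two sellers and a uniform density in our Proposition 2 and Corollary 1. We take from them the model, the argument for Proposition 1, the comparison of profits across places in the order, and the deviation to a uniform price equal to the first-visit price. They also study positive search costs, which we do not.

Armstrong and Zhou (2011, 2016) analyze buy-now discounts when policies do not direct search. The stopping rule in our Lemma 2 is of the kind found in their work and in the analysis of costly revisits by Janssen and Parakhonyak (2014). Search directed by single posted prices is studied by Armstrong (2017) and Choi, Dai and Kim (2018), building on Weitzman (1979). Our single-price benchmark is that of Perloff and Salop (1985) with an outside option, where log-concavity plays the role identified by Caplin and Nalebuff (1991).

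Breaking ties by a proportional price cut is a standard device in mechanism design; see Hart and Reny (2015). We apply it to the buyer's adaptive choice of order. Our functional equation is satisfied by the logistic distribution on the real line. A related irrelevance of order under logistic distributions appears, in a different problem, in Ma, Ma and Romero (2026).

## 2 Model

There are $n\ge2$ sellers with zero costs and one buyer who wants at most one product. Her valuations $v_1,\dots,v_n$ are independent draws from $F$ on $[0,1]$. Throughout, $F$ has a density $f$ that is continuous and positive on $(0,1)$.

Each seller $i$ simultaneously commits to a first-visit price $p_i\ge0$ and a return price $q_i\ge p_i$. The buyer observes all prices and then visits sellers one at a time, at no cost. On her first visit to $i$ she learns $v_i$ and may buy at $p_i$. Once she leaves, she can buy from $i$ only at $q_i$. She may quit at any time with payoff zero.

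A *plan* specifies whom to visit and when to buy, as a function of the valuations seen so far. An *equilibrium* consists of a price pair for each seller and an optimal, possibly random, plan for the buyer after every price profile, such that no seller gains by changing its pair. It is *symmetric* if all sellers post the same pair $(p,q)$. We call $t=q-p$ the *discount*. The *single-price game* is the game restricted to $p_i=q_i$.

We write $\vee$ and $\wedge$ for maximum and minimum, and
$$G=1-F,\qquad N=\frac1G,\qquad \rho=\frac fF,\qquad S(y)=\int_y^1G(u)\,du,\qquad \varphi(y)=y+S(y)=E[v\vee y].$$
Let $\varphi_k$ be the $k$-th iterate of $\varphi$, with $\varphi_0(y)=y$. Note that $\varphi'=F$.

### 2.1 Discussion of the search order

The buyer chooses each visit when she makes it. With two sellers this is the model of OZ. With more, her later choices may depend on what she has seen. We put no restriction on how she breaks ties, and in particular she need not treat identical sellers equally.

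## 3 Example (three sellers)

Let $F$ be uniform, and suppose three sellers post the same pair with $t>0$. Suppose the buyer has left the first seller and can obtain surplus $y-p$ by returning. Suppose also that $y$ is high enough that she would never return to the second seller.

Going on to the third seller is worth $\varphi(y)-p$, where $\varphi(y)=(1+y^2)/2$. So the second seller sells with probability $1-\varphi(y)$, and the third with probability $\varphi(y)(1-y)$. The difference is $y(1-y)^2/2>0$.

The buyer does not care which of the two remaining sellers comes second, but the sellers do. Either can secure the better place by an arbitrarily small price cut. In the next section we show that such histories must have positive probability, so this profile is not an equilibrium.

## 4 Results for any number of sellers

We begin with uniform prices. The argument is that of OZ.

**Proposition 1.** *The pair $(p,p)$ is posted in a symmetric equilibrium if and only if $p$ is a symmetric equilibrium price of the single-price game.*

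**Proof:** If all rivals post uniform prices, it is optimal for the buyer to visit a deviator last and then choose the best product at first-visit prices. The deviator then earns its single-price profit at its first-visit price. This proves sufficiency. Necessity holds because uniform prices are available as deviations. ∎

Let $\mathcal F$ be the set of densities that are continuous and positive on $[0,1]$, with the sup norm. It is a Baire space, so the complement of a meagre set (a countable union of nowhere dense sets) is dense. Our main result is the following.

**Proposition 2.** *No symmetric equilibrium has $p<q$ if any one of the following holds:*

*(a) $n\ge4$;*

*(b) $n=3$ and $f$ is real-analytic on $(0,1)$;*

*(c) $f$ is nondecreasing;*

*(d) $f\in\mathcal F\setminus\mathcal M$, where $\mathcal M$ is a fixed meagre subset of $\mathcal F$.*

For log-concave $f$, the single-price game has exactly one symmetric equilibrium. This is standard, and Section 7.4 gives a short proof. Hence:

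**Corollary 1.** *If $f$ is log-concave and one of (a)–(d) holds, there is exactly one symmetric equilibrium pair, and it has $p=q$. For uniform $F$ and every $n\ge2$, the price is the root in $(0,1)$ of $p^n+np=1$.*

**Proof of Proposition 2:** Suppose that there is a symmetric equilibrium with $t=q-p>0$.

**Step 1:** We first show that ties are resolved in each seller's favor.

**Lemma 1.** *Fix the rivals' equilibrium prices, any pair for seller $i$, and any plan $\sigma$ that is optimal at these prices. Then $i$'s equilibrium profit is at least its revenue under $\sigma$.*

*Proof.* Let $U(\cdot)$ and $R(\cdot)$ be the buyer's payoff and $i$'s revenue at these prices, as functions of the plan. Let $i$ deviate to this pair multiplied by $\lambda\in(0,1)$, and let $\sigma'$ be the buyer's response. Then
$$U(\sigma')+(1-\lambda)R(\sigma')\ge U(\sigma)+(1-\lambda)R(\sigma)\quad\text{and}\quad U(\sigma)\ge U(\sigma').$$
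So $R(\sigma')\ge R(\sigma)$, and the deviation earns at least $\lambda R(\sigma)$. Let $\lambda\to1$. ∎

If a seller posts a uniform price, visiting it first is optimal, since the buyer can then imitate any other plan. A uniform price of $1/4$ sells whenever $v_i>3/4$ and all other valuations are below $1/2$. So equilibrium profits are positive, and $p<1$.

**Step 2:** We next describe the buyer's search. Add $p$ to all her payoffs. Her *fallback* $y$ is the maximum of $p$ and of the numbers $v_j-t$ over the sellers she has left. With $k$ sellers unvisited, her value $W_k(y)$ satisfies
$$W_0(y)=y,\qquad W_{k+1}(y)=E\big[v\vee W_k(y\vee(v-t))\big].$$
Since $W_k(y)>y$ for $k\ge1$ and $y<1$, she uses the fallback only after visiting everyone.

For $k\ge1$, the function $\varphi_k(y)-y$ strictly decreases to $0$ on $[0,1]$. Let $w_k$ solve $\varphi_k(w_k)=w_k+t$, with $w_k=0$ if there is no solution, and let $w_0=0$. Then $w_k\le w_{k+1}<1$, and the first inequality is strict when $w_{k+1}>0$. Define
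$$H_k(y)=\prod_{j=0}^{k-1}F\big((y+t)\wedge\varphi_j(y)\big).$$

**Lemma 2.** *At a seller after whom $k$ sellers remain, a buyer with fallback $y$ buys if $v>\varphi_k(y\vee w_k)$ and does not buy if $v<\varphi_k(y\vee w_k)$. For $k\ge1$ we have $W_k'=H_k$, and $W_k(y)=\varphi_k(y)$ for $y\ge w_{k-1}$. With $k$ sellers unvisited, the current fallback $y$ is eventually used with probability $H_k(y)$.*

*Proof.* The rule for $k=0$ is immediate, and it gives $W_1=\varphi$. Suppose the formulas for $W_k$ hold. Since $W_k'<1$ on $[0,1)$, the difference $v-W_k(y\vee(v-t))$ is strictly increasing in $v$.

If $y\ge w_k$, it vanishes at $v=\varphi_k(y)\le y+t$. Then $W_{k+1}(y)=\varphi_{k+1}(y)$ and $W_{k+1}'(y)=F(\varphi_k(y))W_k'(y)$. If $y<w_k$, it vanishes at $v=w_k+t$, and $W_{k+1}'(y)=F(y+t)W_k'(y)$.

In both cases the buyer moves on with the same fallback exactly when $v<(y+t)\wedge\varphi_k(y)$. This completes the induction and proves the last claim. ∎

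Suppose the buyer arrives with fallback $y$ at a seller after whom $k$ remain. Let $A_k(y)$ be that seller's expected revenue, and let $B_k(y)$ be the expected revenue of the next seller in the order. By Lemma 2,
$$A_k(y)=\begin{cases}pG(\varphi_k(y)),&y\ge w_k,\\[2pt] pG(w_k+t)+q\int_y^{w_k}H_k(u)f(u+t)\,du,&y<w_k,\end{cases}\tag{1}$$
$$B_k(y)=\begin{cases}F(\varphi_k(y))A_{k-1}(y),&y\ge w_k,\\[2pt] \int_0^{w_k+t}A_{k-1}(y\vee(v-t))\,dF(v),&y<w_k.\end{cases}\tag{2}$$
These functions are continuous. For $y<w_k$ we have $B_k'(y)=F(y+t)A_{k-1}'(y)$ wherever $A_{k-1}$ is differentiable.

**Step 3:** We now show that all places in the order must be equally profitable.

**Lemma 3.** *Every seller earns the same revenue $\pi$ under every optimal plan. Moreover, $0<p<w_{n-1}$,*
$$\pi=A_{n-1}(p)=B_{n-1}(p)\ge p\int_p^1H_{n-1}\,dF,\tag{3}$$
*and*
$$A_k(y)=B_k(y)\qquad\text{for all } y\in[p,w_{n-1}]\text{ and }1\le k\le n-2.\tag{4}$$

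*Proof.* By Lemma 2, optimal plans differ only in which unvisited seller is chosen next, and on null events. So all of them generate the same total revenue. By Lemma 1, no optimal plan gives any seller more than its equilibrium profit. Hence every optimal plan gives every seller exactly that profit. Relabeling the sellers shows that this profit is common to all of them and to all places in a fixed order. The last seller in a fixed order is paid only $p$, so $p>0$.

Let a seller deviate to $(p,p)$ and be visited first. It sells when $v>p$ and the fallback $v$ is eventually used. Lemma 1 gives the inequality in (3).

Suppose that $p\ge w_{n-1}$. Then the buyer never returns, and
$$n\pi=p\Big(1-\prod_{j=0}^{n-1}F(\varphi_j(p))\Big)<p\,(1-F(p)^n)\le np\int_p^1H_{n-1}\,dF,$$
because $H_{n-1}\ge F^{n-1}$. This contradicts (3), so $p<w_{n-1}$.

Finally, take a fixed order, and modify it by exchanging places $n-k$ and $n-k+1$ whenever the fallback on reaching place $n-k$ lies in a Borel set $Y$. Both plans are optimal, so $\int_Y(A_k-B_k)\,d\mu=0$, where $\mu$ is the distribution of that fallback on the event that the place is reached. Since $n-k\ge2$, the support of $\mu$ contains $[p,w_{n-1}]$: take the first valuation near $y+t$ and any intervening ones below $p$. Continuity gives (4). ∎

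For $y\ge w_k$, equation (4) reads $G(\varphi_k(y))=F(\varphi_k(y))G(\varphi_{k-1}(y))$. Equivalently,
$$N(\varphi_k(y))=N(\varphi_{k-1}(y))+1\qquad\text{for }y\in[p\vee w_k,\,w_{n-1}],\quad 1\le k\le n-2.\tag{5}$$
In particular, if $n\ge3$, then on a nondegenerate interval
$$N(\varphi(y))=N(y)+1,\qquad\text{that is,}\qquad F(\varphi(y))=\frac1{2-F(y)}.\tag{6}$$

**Step 4:** We prove (a). Let $L=n-2\ge2$. For $p\vee w_{L-1}<y<w_L$, differentiate $A_L=B_L$. Using $H_L(y)=F(\varphi_{L-1}(y))\varphi_{L-1}'(y)$, we obtain
$$q\,\rho(y+t)=p\,\rho(\varphi_{L-1}(y)).\tag{7}$$
If $p\le w_{L-1}$, let $y\downarrow w_{L-1}$. Both arguments of $\rho$ tend to $w_{L-1}+t\in(0,1)$, so $q=p$, a contradiction.

Hence $w_{L-1}<p$, which means that the buyer can return only to the first two sellers. In this case dropping the discount is profitable, as the next lemma shows. Its proof is in Section 7.1.

**Lemma 4.** *Let $L\ge2$, $t>0$ and $w_{L-1}<p<w_{L+1}$, and suppose that (5) and (7) hold. Then $p\int_p^1H_{L+1}\,dF>B_{L+1}(p)$.*

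This contradicts (3).

**Step 5:** We prove (b). If $f$ is analytic, (6) extends to all of $(0,1)$. Fix $y\in(0,1)$, and let $y_j=\varphi_j(y)$ and $\nu=N(y)>1$. Then $G(y_j)=1/(\nu+j)$ and $y_{j+1}-y_j=S(y_j)$. Since $G$ is decreasing, $S(y_{j+1})\ge S(y_j)(1-G(y_j))$. Therefore
$$S(y_j)\ge S(y)\,\frac{\nu-1}{\nu+j-1}.$$
So $\sum_jS(y_j)=\infty$, which is impossible because $y_j\le1$.

**Step 6:** We prove (c), in which $F$ is convex. Let $n\ge3$ and $z=F(y)\in(0,1)$. By Jensen's inequality,
$$F(\varphi(y))\le E\,F(v\vee y)=\frac{1+z^2}2<\frac1{2-z},$$
because $(1+z^2)(2-z)=2-z(1-z)^2$. This contradicts (6).

Let $n=2$ and $w=w_1$, so that $S(w)=t$ and $B_1(p)=p\int_p^1F((u\wedge w)+t)\,dF(u)$. Convexity gives
$$F(u)-F((u\wedge w)+t)\ge f(w+t)\,[(u-w)^+-t],$$
as one checks separately for $u\le w$ and $u>w$. Integrating over $[p,1]$,
$$\int_p^1F\,dF-\frac{B_1(p)}p\ge f(w+t)\,t\,F(p)>0.$$
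This contradicts (3).

**Step 7:** We prove (d) for $n\ge3$. Equation (6) must hold at some rational $y\in(0,1)$. For fixed $y$, the set of $f\in\mathcal F$ that satisfy it is closed. This set has empty interior. Indeed, shifting a little mass upward within an interval strictly above $\varphi(y)$ raises $\varphi(y)$ and leaves $F$ unchanged below that interval, so it breaks (6).

The case $n=2$ is Lemma 6 below, and $\mathcal M$ is the union of the two meagre sets. ∎

**Remark 1.** For $n=3$, the proof covers every distribution for which (6) holds on no nondegenerate interval. We do not know whether any of the remaining distributions supports a discount.

## 5 Results for two sellers

With two sellers, condition (4) is empty, and we compare the two places directly. It is convenient to allow the support $[0,V]$. We take $f$ continuous and positive on $[0,V]$, and set $F=1$ and $f=0$ above $V$.

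Let the rival post $(p,q)$, with $t=S(w)$ and $0<p<w<V$. Consider a seller with return price $x$, discount $\tau=S(\omega)$ and first-visit price $r=x-\tau$, where $\omega>p$ and $r<w$. Let $u\sim F$.

If this seller is visited first, the buyer buys at once when her valuation exceeds $v^*=x+\omega-p$. Its demand and profit are
$$D_1(x,\tau)=E\,G\big(x+((u\wedge\omega)-p)^+\big),\qquad \pi_1(x,\tau)=xD_1-\tau G(v^*).$$
If it is visited second, they are
$$D_2(r)=\int_r^VF((u\wedge w)+q-r)\,dF(u),\qquad \pi_2(r)=rD_2(r).$$
Let $\Phi(x,\tau)$ be the buyer's gain from visiting this seller first rather than second. The envelope theorem and direct differentiation give
$$\Phi_x=D_2-D_1,\qquad \Phi_\tau=G(v^*)-D_2,\qquad \partial_\tau\pi_1=\Big(x-\frac\tau{G(\omega)}\Big)f(v^*)-G(v^*).\tag{8}$$
Put $m=t/G(w)$ and $J=\int_p^wf(u)f(u+t)\,du$, and define
$$K_1=q^2[F(p)f(q)+J]+(q-m)^2G(w)f(w+t),$$
$$K_2=p^2[f(p)F(q)+J+G(w)f(w+t)].$$
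At the symmetric point $(x,\tau)=(q,t)$, differentiation gives
$$q\,\partial_x\pi_1+t\,\partial_\tau\pi_1=\pi_1-K_1,\qquad p\,\pi_2'(p)=\pi_2-K_2,\qquad q\Phi_x+t\Phi_\tau=\pi_2-\pi_1.\tag{9}$$

**Lemma 5.** *In a symmetric duopoly equilibrium with $t>0$, we have $0<p<w$ and*
$$\pi_1=\pi_2=K_1=K_2.\tag{10}$$

*Proof.* Lemma 3 gives $0<p<w$ and $\pi_1=\pi_2$. Returns occur with probability $D_1-G(v^*)>0$, so $\Phi_x+\Phi_\tau<0$. By raising its discount slightly, the seller can therefore be visited second at any $r$ near $p$. Hence $\pi_2'(p)=0$.

Next, $pD_2=\pi_1>pG(v^*)$, so $\Phi_\tau<0$. Locally, $\Phi=0$ is then a curve $\tau(x)$, and $\tau'(q)=t/q$ by (9). By Lemma 1, $\pi_1\le\pi$ along this curve, so $q\,\partial_x\pi_1+t\,\partial_\tau\pi_1=0$. Now use (9). ∎

Condition (10) consists of three equations in the two unknowns $(p,w)$. This suggests the next lemma, which we prove in Section 7.2.

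**Lemma 6.** *The set of $f\in\mathcal F$ for which (10) has a solution with $0<p<w<1$ is meagre.*

The exceptional set nevertheless contains well-behaved densities, and for some of them no deviation is profitable.

**Proposition 3.** *There is a positive, real-analytic, log-concave density on $[0,1]$ for which the duopoly has a symmetric equilibrium with $p<q$. In this equilibrium each of the two prices is paid with positive probability.*

Intuitively, a small discount has two effects on the seller visited second. It loses buyers who stop early, and it gains buyers who find returning too expensive. For a density that rises steeply and then decays exponentially, these effects can be balanced so that both places are equally profitable and the first-order conditions hold in both. Log-concavity then rules out larger deviations. The proof is in Section 7.3.

**Remark 2.** By Proposition 1 and Section 7.4, this market also has a uniform-price equilibrium. So the uniqueness result of OZ does not extend to all log-concave densities.

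## 6 Conclusion

When visits are free and policies are observable, sellers compete for every place in the buyer's itinerary, including places she assigns only after seeing some products. With four or more sellers and a continuous positive density, this excludes buy-now discounts from symmetric pure-strategy equilibria. With two sellers discounts can survive, although only for a meagre set of densities in $\mathcal F$. The exceptional distributions in Remark 1, asymmetric and mixed equilibria, and positive search costs are left open.

## 7 Appendix

### 7.1 Proof of Lemma 4

Write $H=H_{L+1}$ and
$$\Delta(y)=\int_y^1H\,dF-\frac{B_{L+1}(y)}p.$$
We must show that $\Delta(p)>0$. Let
$$w=p\vee w_L,\qquad a=N(w)>1,\qquad M=a+L,\qquad b=1-\frac1M,\qquad \gamma(j)=\frac{2j^2-1}{2j(j+1)^2}.$$
By (5), $F_j:=F(\varphi_j(w))=1-1/(a+j)$ for $0\le j\le L$. In particular, $F_L=b$.

**Step 1:** We show that
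$$\Delta(w)\ge\begin{cases}\dfrac{\gamma(a)}M-\dfrac1{2M^2}+\dfrac1{3M^3},&L\ge3,\\[8pt] \dfrac{\gamma(a)}M-\dfrac1{M^3},&L=2,\end{cases}\tag{11}$$
and that these bounds are positive.

Start the buyer with fallback $w$. If she leaves the first seller, her fallback $y$ lies in $[w,w_{L+1}]$, and $v_1\le y+t\le\varphi_{L+1}(y)$. The second seller sells, at price $p$, only if $v_2>\varphi_L(y)$. This requires $v_2>\varphi_L(w)$ and $v_1<\varphi(v_2)$. Hence
$$\frac{B_{L+1}(w)}p\le\int_{\varphi_L(w)}^1F(\varphi(u))\,dF(u).$$

For $u\ge w$ we have $H(u)=\prod_{j=0}^LF(\varphi_j(u))$. On the block $[\varphi_i(w),\varphi_{i+1}(w)]$, where $0\le i<L$,
$$H(u)\ge F(u)F_{i+1}\cdots F_L\,b^i=F(u)\,\frac{a+i}M\,b^i.$$
So this block contributes at least $\gamma(a+i)b^i/M$ to $\int H\,dF$. For $u\ge\varphi_L(w)$, put $z=F(u)$ and $\beta=F(\varphi(u))\ge z$. Then $H(u)\ge z\beta^L$. Therefore
$$\Delta(w)\ge\sum_{i=0}^{L-1}\frac{\gamma(a+i)b^i}M-\int_b^1\max_{\beta\ge z}(\beta-z\beta^L)\,dz.\tag{12}$$

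*The case $L\ge3$.* Here $b^L>(L/(L+1))^L>1/3$, so $\beta-z\beta^L$ decreases in $\beta\ge z\ge b$. The integrand is thus $z-z^{L+1}=\sum_{i<L}(1-z)z^{i+1}$. Bounding $z^{i+1}$ by its chord on $[b,1]$ gives
$$\int_b^1(1-z)z^{i+1}\,dz\le\frac{1+2b^{i+1}}{6M^2}<\frac{5b^{i+1}}{6M^2}.$$
For $i\ge1$ we have $2\le a+i\le M-1$. Since $j/(j+1)^2$ decreases for $j\ge1$, it follows that $\gamma(a+i)\ge\frac78\,b/M$. As $7/8>5/6$, the terms with $i\ge1$ make a positive net contribution to (12). The term $i=0$ gives exactly the bound in (11).

*The case $L=2$.* The integrand equals $z-z^3$ for $z\ge1/\sqrt2$, and exceeds it by $(1-2z^2)^2/(4z)$ for smaller $z$. The excess arises only if $M<4$. Since $b>2/3$, it is at most $1/216$, on an interval of length less than $1/20$. So it integrates to less than $1/(4M^4)$. Also,
$$\frac{\gamma(a+1)b}M-\int_b^1(z-z^3)\,dz=-\frac1{M^3}+\frac1{4M^4}.$$
This proves (11).

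Finally, $\gamma(a)\ge1/(2(a+3))$, because this inequality is equivalent to $(a-1)(a^2+5a+3)\ge0$. Hence $\gamma(a)\ge1/(2M)$ if $L\ge3$, and $\gamma(a)\ge1/(2M+2)>1/M^2$ if $L=2$. So both bounds in (11) are positive.

If $w=p$, the lemma is proved. From now on, let $p<w=w_L$.

**Step 2:** We bound $\Delta(w)-\Delta(p)$. Put $\kappa=q/p$. On $(p,w)$, equations (1) and (2) give $B_{L+1}'(y)=-qH(y)f(y+t)$. So
$$\Delta(w)-\Delta(p)=\int_p^wH(y)\,[\kappa f(y+t)-f(y)]\,dy.\tag{13}$$
On any interval where (6) holds, differentiating it gives $\rho(\varphi(y))N(\varphi(y))=\rho(y)N(y)$. We use this with (5) in two ways.

First, let $y\uparrow w$ in (7). Since $w+t=\varphi_L(w)$, we get $\kappa=M/(M-1)=1/b$. Second, for $y\in[p,w]$ write $\nu=N(y)$, $z=F(y)$ and $Z(y)=F(y+t)$. Then (7) becomes
$$\rho(y+t)=b\,\rho(y)\,\frac\nu{\nu+L-1}.\tag{14}$$

We claim that
$$Z(y)\le1-\frac1{\nu+L}.\tag{15}$$
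There is equality at $y=w$. The logarithmic derivative of the left side is (14). That of the right side is the same expression with $b$ replaced by $(\nu-1)/(\nu+L)<b$. So (15) holds to the left of $w$.

Let $\theta=Z\nu/(\nu+L-1)$. By (5), $H_L(y)=(\nu-1)/(\nu+L-1)$, so $H(y)=\theta z$. By (14), $\kappa f(y+t)=\theta f(y)/z$. The integrand in (13) is therefore $z(\theta-z)\kappa f(y+t)$. By (15), $\theta\le\nu/(\nu+L)=1/(1+L(1-z))$, and hence
$$\theta-z\le\frac{(1-z)(1-Lz)}{1+L(1-z)}\le\frac{(1-Lz)^+}{L+1}.$$
If $F(p)\ge1/L$, then $\Delta(p)\ge\Delta(w)>0$, and we are done.

Suppose that $F(p)<1/L$, and let $\bar y=w\wedge F^{-1}(1/L)$. Then $N(p)<N(\bar y)\le2$. We have $Z(p)\ge F(\varphi_{L-1}(p))\ge1-1/L$. By (15), $Z(\bar y)\le b\wedge(1-1/(L+2))$. Thus
$$\int_p^{\bar y}\kappa f(y+t)\,dy\le1-\frac{Z(p)}{Z(\bar y)}\le\frac2{L(L+1)}.$$
With $\zeta=F(w)=1-1/a$, we conclude that
$$\Delta(w)-\Delta(p)\le\frac2{L(L+1)^2}\max_{0\le z\le\zeta}z(1-Lz)\le\frac1{2L^2(L+1)^2}.\tag{16}$$

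**Step 3:** We show that $a<4$ in the remaining case. Let $S_j=S(\varphi_j(p))$, which is decreasing in $j$. Suppose that $w\ge\varphi_2(p)$. Since $p>w_{L-1}$,
$$\sum_{j=0}^{L-2}S_j<t=\varphi_L(w)-w\le\sum_{j=2}^{L+1}S_j.$$
Using $S_j\ge S_{j+3}$ for $1\le j\le L-2$, we get $S_0<S_2+S_3\le2S_2$.

On the other hand, $S_{j+1}\le S_jF(\varphi_{j+1}(p))$, because $G$ is decreasing. Equation (6) holds on $[p,w]$, so $S_2\le S_0N(p)/(N(p)+2)\le S_0/2$. This is a contradiction. Hence $w<\varphi_2(p)$. Applying (6) at $p$, and also at $\varphi(p)$ if $\varphi(p)<w$, gives $a\le N(p)+2<4$.

**Step 4:** We compare (11) with (16). For $1\le a\le4$,
$$\gamma(a)=\frac18+\frac{\zeta(4+5a-a^2)}{8(a+1)^2}\ge\frac18+\frac\zeta{(a+1)^2}.\tag{17}$$

Let $L\ge3$, so that $4\le M\le L+4$. Then $M\Delta(w)\ge\frac18-\frac1{2M}+\frac1{3M^2}$. This is at least $1/48$, and it is at least $1/40$ if $M\ge5$. In either case
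$$\Delta(w)\ge\frac1{40(L+4)}>\frac1{2L^2(L+1)^2}.$$

Let $L=2$ and $a\le8/7$. Then $\zeta\le1/8$, $(a+1)^2M<16$, and $\frac1{8M}-\frac1{M^3}\ge\frac1{216}$. By (11), (16) and (17),
$$\Delta(p)\ge\frac1{216}+\frac\zeta{16}-\frac{\zeta(1-2\zeta)}9=\frac{2-21\zeta+96\zeta^2}{432}>0.$$

Let $L=2$ and $8/7\le a\le4$. The function $(a-1)/(a(a+1)^2)$ is single-peaked and exceeds $1/40$ at both endpoints, so $\gamma(a)\ge3/20$. The function $\frac3{20M}-\frac1{M^3}$ is single-peaked and exceeds $0.015$ at $M=22/7$ and at $M=6$. Hence $\Delta(w)>1/72$, which is the bound in (16).

In all cases $\Delta(p)>0$. ∎

### 7.2 Proof of Lemma 6

Let $\Psi(f,p,w)=(\pi_2-\pi_1,\ \pi_2-K_2,\ \pi_1-K_1)$, evaluated at the symmetric point with $t=S(w)$. Fix a compact set $C\subset\{0<p<w<1\}$. The set of $f$ for which $\Psi$ has a zero in $C$ is closed. It suffices to show that every smooth $f\in\mathcal F$ can be approximated from outside this set.

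Consider the derivative of $\Psi$ with respect to $f$, along smooth perturbations with integral zero. Each of its three components is given by a signed measure. Only the second has an atom at $p$, of size $-p^2F(q)$. Only the third has an atom at $q$, of size $-q^2F(p)$.

The first component is not zero on these perturbations. Indeed, moving mass from $(0,p)$ to $(p,q\wedge w)$ leaves $t$ unchanged, and to first order it raises $\pi_2$ and lowers $\pi_1$. So the three components are linearly independent, and the derivative is onto $\mathbb R^3$.

By compactness, a single $d$-dimensional space of smooth perturbations makes the derivative onto for all $(p,w)$ near $C$ and all small perturbations. The zeros of $\Psi$ there form a smooth submanifold of $\mathbb R^d\times\mathbb R^2$ of dimension $d-1$. Its projection to $\mathbb R^d$ has measure zero. So there are arbitrarily small perturbations for which $\Psi$ has no zero in $C$. ∎

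### 7.3 Proof of Proposition 3

We construct the example on $[0,V]$. Dividing valuations and prices by $V$ then gives the statement.

We use two standard results. By Prékopa (1973), marginals of log-concave functions are log-concave. By the Poincaré–Miranda theorem (Miranda, 1940), a continuous map from a box in $\mathbb R^3$ to $\mathbb R^3$ has a zero if its $i$-th component has opposite signs on the two $i$-th faces, for each $i$.

**Step 1:** We compute the limit of (10) as $t\to0$. Let $f$ be smooth and positive on $[0,V]$, and put $I=\int_p^Vf^2$. Then $V-w=O(\sqrt t)$, $m\to0$, and $G(w)^2/2=f(V)t+o(t)$. At the symmetric point,
$$D_2=\frac{1-F(p)^2}2+t\,(I-f(V))+o(t),\qquad D_1+D_2=1-F(p)F(q),\tag{18}$$
$$\pi_2-\pi_1=p(D_2-D_1)-t\,(D_1-G(w+t)),$$
$$\frac{K_1-K_2}t=(p+q)J+\frac{q^2F(p)f(q)-p^2f(p)F(q)}t-(p+q-m)F(w)f(w+t).$$
Condition (10) is equivalent to the vanishing of
$$E_2^t=\frac{\pi_2-K_2}p,\qquad E_1^t=\frac1p\Big(\frac{\pi_2-\pi_1}t+E_2^t\Big),\qquad E_3^t=\frac{K_1-K_2}{pt}-E_1^t.$$
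By the expansions above, these converge to
$$E_1=I-2f(V),\qquad E_2=\frac{1-F(p)^2}2-p\,[F(p)f(p)+I],$$
$$E_3=I+2F(p)f(p)+p\,[F(p)f'(p)-f(p)^2].$$
The convergence is uniform over the compact smooth family used below.

**Step 2:** We solve (10). Given parameters $(\eta,g,p)$, set
$$k=\frac g{1-\eta},\qquad V=p-\ln\eta,\qquad \alpha=p-\ln\Big(1+\frac{1-g}k\Big).$$
Consider first the density $ke^{-(v-p)}$ on $[\alpha,V]$. It has $G(p)=g$, $f(V)=k\eta$ and $I=kg(1+\eta)/2$.

The function $E_1$ has the sign of $g-g(\eta)$, where $g(\eta)=4\eta/(1+\eta)$. The function $E_2$ has the sign of $p(g,\eta)-p$, where
$$p(g,\eta)=\frac{g(2-g)}{2k\,[1-g+g(1+\eta)/2]}.$$
Where both vanish, $E_3/k=2\eta+2(1-g)-p(k+1-g)$. At the ends of the interval $\eta\in[1/4,3/10]$ we find:

| $\eta$ | $g$ | $k$ | $p$ | $E_3/k$ |
|---|---|---|---|---|
| $1/4$ | $4/5$ | $16/15$ | $9/14$ | $3/35>0$ |
| $3/10$ | $12/13$ | $120/91$ | $49/88$ | $49/65-889/1144<0$ |

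Along this curve $g<1$, $p\ge0.45$ and $(1-g)/k\le0.2$, so $0<\alpha<p<V$. Hence, for small $\varepsilon$, the Poincaré–Miranda sign conditions hold strictly on the box
$$\big(\eta,\ g-g(\eta),\ p-p(g,\eta)\big)\in[1/4,3/10]\times[-\varepsilon,\varepsilon]^2.$$

Now replace the density by
$$f(v)\propto\exp\big(-v-e^{\ell(\alpha-v)}\big),\qquad v\in[0,V],\tag{19}$$
which is positive, analytic and log-concave. As $\ell\to\infty$, the corresponding $E_i$ converge uniformly on the box to those just computed. Fix $\ell$ so large that the strict sign conditions persist. They then also hold for $E_1^t,E_2^t,E_3^t$ when $t$ is small.

So for each small $t$ there are parameters in the box that solve (10). Take a sequence $t\to0$ along which these parameters converge, with $p\to p^*$. We show that, far enough along the sequence, $(p,q)$ is an equilibrium. Write $\pi=\pi_1=\pi_2$ for the profit at the symmetric point.

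**Step 3:** We show that a profitable deviation must be local. Let
$$D(r)=E\,G\big(r+(u-p)^+\big),\qquad P(r)=rD(r)$$
be single-price demand and profit against the price $p$, and let $P^*$ be the limit of $P$. By Prékopa's theorem $D$ is log-concave, so $\ln P(r)+r^2/(2V^2)$ is concave on $(0,V)$.

Near $p$, the function $P$ is continuously differentiable, and it is smooth on each side of $p$. Also $P'(p)=E_2\to0$. Thus $p^*$ is the unique maximizer of $P^*$, and both one-sided second derivatives of $P^*$ at $p^*$ are negative.

Suppose that profitable deviations exist along a subsequence, with first-visit prices $r\le V$. By visiting the rival first, the buyer can come within $t$ of the payoff from choosing the best option at first-visit prices. So under any optimal plan, her expected return surcharge is at most $t$. Also, she chooses an option that is worse than the best by more than $\sqrt t$ with probability at most $\sqrt t$. The deviator therefore earns at most $P(r)+O(\sqrt t)$. Since $\pi\to P^*(p^*)$, it follows that $r\to p^*$.

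If the deviator is visited first, then also $\tau\to0$. Otherwise visiting it first would entail a loss bounded away from zero, whereas visiting it second loses at most $t$.

Below, a tilde means that $F$, $G$ and $f$ are continued beyond $V$ using formula (19). Neighborhoods are small but do not depend on $t$.

**Step 4:** Suppose the deviator is visited second. Since $\tilde F\ge F$, we have $\pi_2\le\tilde\pi_2$, with equality near $r=p$ because $w+t<V$. Near $p^*$, the function $\tilde\pi_2$ converges in $C^2$ to a smooth function that equals $P^*$ to the right of $p^*$. So $\tilde\pi_2$ is concave on a fixed neighborhood of $p^*$. By (9) and (10), its derivative at $p$ is zero. Hence $\pi_2(r)\le\pi$.

**Step 5:** Suppose the deviator is visited first and $v^*\ge V$. Nobody buys at once, and its profit is $P(x)$.

We have $E_2^t=0$ and $E_2-E_2^t=O(t)$, since $E|(u\wedge w)+t-u|\le2t$. So $P'(p)=O(t)$, and the strong concavity of $\ln P$ gives $\max P\le P(p)+O(t^2)$. On the other hand, (18) and $E_1\to0$ give
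$$\pi=P(p)+p\,t\,f(V)+o(t).$$
Hence $P(x)<\pi$ for small $t$.

**Step 6:** Suppose the deviator is visited first and $v^*<V$. Then $\pi_1=\tilde\pi_1$ and $\Phi(x,\tau)\ge0$.

Near $(p^*,0)$, equation (8) shows that $\Phi_\tau$ is negative and bounded away from zero, and that $\partial_\tau\tilde\pi_1>0$. Also $0\le\Phi(x,0)\le t$. So $\Phi(x,\cdot)$ has a unique zero $\tau(x)=O(t)$ in this neighborhood, and the deviation earns at most
$$h(x)=\tilde\pi_1(x,\tau(x)).$$
By (9) and (10), $\tau(q)=t$, $h(q)=\pi$ and $h'(q)=0$. It remains to show that $h$ is concave near $p^*$.

Along the curve,
$$\tau'(x)=\frac{D_2(x-\tau)-D_1(x,\tau)}{D_2(x-\tau)-G(v^*)}.$$
Both terms in the numerator are $D(x)+O(t)$, so $\tau'=O(t)$. After shrinking the neighborhood, we therefore have $\tau(x)\ge t/2$, and hence $1/G(\omega)=O(t^{-1/2})$.

The numerator and denominator are Lipschitz in $x$, uniformly in $t$. Almost everywhere, the derivative of the numerator is
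$$D_2'\,(1-\tau')-\partial_xD_1-f(v^*)\tau'.$$
This tends to zero uniformly, because $D_2'$ and $\partial_xD_1$ both differ from $D'(x)$ by $o(1)$. The numerator is itself $O(t)$, and the denominator is bounded away from zero. So $\tau''\to0$ uniformly almost everywhere.

By (8), $\partial_\tau\tilde\pi_1$ and $\partial_{x\tau}\tilde\pi_1$ are bounded, and $\partial_{\tau\tau}\tilde\pi_1=O(1/G(\omega))$. Therefore $h''=\partial_{xx}\tilde\pi_1+o(1)$ almost everywhere. Finally, $\partial_{xx}\tilde\pi_1$ converges uniformly to the second derivative of a smooth function that equals $P^*$ to the left of $p^*$. So $h$ is concave near $p^*$, and $h(x)\le\pi$.

Steps 4–6 exclude every profitable deviation. Since $p<w$ and $w+t<V$, both immediate purchases and returns have positive probability. ∎

### 7.4 The single-price game with a log-concave density

By Prékopa's theorem, a seller's profit is log-concave in its own price, so the first-order condition is necessary and sufficient. At a symmetric price $p\in(0,1)$, this condition is $pX(p)=Q(p)$, where
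$$X(p)=F(p)^{n-1}f(p)+\int_p^1f\,dF^{n-1},\qquad Q(p)=F(p)^{n-1}G(p)+\int_p^1G\,dF^{n-1}=\frac{1-F(p)^n}n.$$
The hazard rate $f/G$ is nondecreasing, so $X/Q\ge f/G$ and $f'+f^2/G\ge0$ almost everywhere. Hence
$$\Big(\frac XQ\Big)'=\frac{F^{n-1}}Q\Big(f'+f\,\frac XQ\Big)\ge0.$$
Thus $pX/Q$ increases strictly from $0$ to $\infty$, and there is exactly one solution. For uniform $F$ we have $X=1$, which gives $p^n+np=1$. ∎
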